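# Product-Stability Revisited: A Short Convergence Proof for Gradient Descent on the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent often converges from initializations that are too sharp for the classical theory. Gan (2026a) proved this for objectives $(x,y)\mapsto l(xy)$ when the minimum of $l$ is *product-stable*, by a perturbative analysis of two-step updates. We prove the full theorem in about a page, one step at a time, using only calculus in one variable. Product-stability says exactly that the inverse function of $l'$ has a positive third derivative, and this yields an explicit interval that the product $xy$ cannot leave. On that interval, the loss plus a fixed multiple of $(x^2-y^2)^2$ decreases along the iterates. The same inverse function also gives a short derivation of the sharpness at convergence, with the error term improved from $O(\eta^{5/3})$ to $O(\eta^2)$.

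## 1 Introduction

The standard guarantee for gradient descent (GD) with learning rate $\eta$ needs the sharpness $\lambda$, the top eigenvalue of the Hessian, to stay below $2/\eta$. Cohen et al. (2021) found that neural networks train successfully with the sharpness at or just above this value, a regime known as the *Edge of Stability* (EoS). There the loss is not monotone, so a convergence proof needs another reason for the iterates to stay bounded and another measure of progress.

Much of the rigorous theory concerns the two-parameter model $l(xy)$. For this model, the main theorem of Gan (2026a, Theorem 4.3) derives EoS convergence from a single inequality on the derivatives of $l$ at its minimum, called product-stability. That proof first establishes attracting period-two orbits for GD on $l$. It then treats the two-parameter dynamics as a perturbation of the scalar two-step map.

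In this work, we show that the two-step analysis can be dropped. The two points of a period-two orbit have opposite slopes, so the orbit can be written down once points are labeled by their slope. The segment between them is invariant under every smaller nonnegative step size, so variation in the effective step size needs no error analysis. We contribute the following:

- We prove Gan's convergence theorem from one invariant interval and one descent inequality (Theorem 4.3). The proof needs four derivatives instead of five and no lower bound on the initial sharpness.
- We express the bifurcation diagram in closed form and obtain the final sharpness from a single recurrence (Theorem 5.1). The convergence proof does not depend on this part.
- We show that the convergence proof also covers some losses whose product-stability is zero.

## 2 Related Work

**Edge of Stability.** The condition we use first appeared in Chen and Bruna (2023), as a criterion for period-two orbits. Gan (2026a) named it and proved the convergence theorem and sharpness formula revisited here. Gan (2026b) gives a second approach, in any dimension, through center manifold reduction. Its conclusion holds on a neighborhood of a minimizer with $\eta\lambda=2$. That neighborhood may depend on $\eta$, whereas Theorem 4.3 requires constants uniform in $\eta$. Zhu et al. (2023) treat $(x^2y^2-1)^2$, Ahn et al. (2023) treat even subquadratic losses, and MacDonald et al. (2025) treat overparameterized least squares.

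**Period-Two Orbits.** It is well known that the gradients at the two points of such an orbit cancel; see Litman (2026) for a variational account. For even losses, Song and Yun (2023) describe the bifurcation diagram through the ratio $l'(z)/z$, and they find the final sharpness by following the deviation from the diagram. Our function $\Gamma$ extends their description to losses without symmetry.

**Imbalance and Lyapunov Functions.** The contraction of $x^2-y^2$ under GD is a standard tool (Wang et al., 2022; Ahn et al., 2023; Gan, 2026a). The square of this quantity is the usual balancing penalty in matrix factorization (Tu et al., 2016). We use the penalty only in the analysis, and the algorithm remains unregularized. For the squared loss, Liang and Montúfar (2025) and Moon (2026) construct different Lyapunov functions, and Moon also uses convexity of invariant sets to pass to smaller step sizes. The monotone quantity in Section 5 is a rescaling of the gradient flow solution sharpness of Kreisler et al. (2023).

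## 3 Preliminaries

For a loss $l:\mathbb R\to\mathbb R$, put $\mathcal L(x,y)=l(xy)$ and

$$z=xy,\qquad s=x^2+y^2,\qquad d=x^2-y^2,\qquad g=l'(z).$$

A subscript $t$ denotes the value at the $t$-th iterate of GD,

$$x_{t+1}=x_t-\eta g_ty_t,\qquad y_{t+1}=y_t-\eta g_tx_t. \tag{1}$$

We have $\|\nabla\mathcal L\|^2=sg^2$ and

$$s^2=d^2+4z^2,\qquad\text{so}\qquad \max(|d|,2|z|)\le s\le |d|+2|z|. \tag{2}$$

Adding, subtracting and multiplying the updates (1) gives three exact identities:

$$x_{t+1}\pm y_{t+1}=(1\mp\eta g_t)(x_t\pm y_t), \tag{3}$$

$$d_{t+1}=(1-\eta^2g_t^2)\,d_t, \tag{4}$$

$$z_{t+1}=z_t-\gamma_t\,l'(z_t),\qquad \gamma_t:=\eta\,(s_t-\eta g_tz_t). \tag{5}$$

Thus $z_t$ follows GD on $l$ with the variable step size $\gamma_t$.

Throughout, $z_*$ is a local minimum of $l$ and $\mu=l''(z_*)>0$. Where $xy=z_*$, the Hessian of $\mathcal L$ is $\mu\,(y,x)^\top(y,x)$, so the sharpness there is $\lambda=\mu s$.

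## 4 Convergence on the Edge of Stability

**Definition 4.1** (Chen and Bruna, 2023; Gan, 2026a). A function $l\in\mathcal C^4$ is *product-stable* at $z$ if

$$\alpha_l(z):=3\,l^{(3)}(z)^2-l^{(4)}(z)\,l''(z)>0.$$

**Intuition.** Since $\mu>0$, the derivative $l'$ has an increasing local inverse $\phi$ with $\phi(0)=z_*$. The point $\phi(r)$ is where $l$ has slope $r$. A gradient step carries $\phi(r)$ to $\phi(-r)$ exactly when its size is

$$\Gamma(r):=\frac{\phi(r)-\phi(-r)}{r}, \tag{6}$$

and we set $\Gamma(0)=2/\mu$. The chain rule gives $\phi'''(0)=\alpha_l(z_*)/\mu^5$. So at a product-stable minimum, sustaining a small oscillation takes a step size strictly larger than $2/\mu$.

### 4.1 An Invariant Interval

**Lemma 4.2.** *Suppose $l\in\mathcal C^4$ is product-stable at a local minimum $z_*$ with $\mu>0$. For all sufficiently small $r>0$ we have $\Gamma(r)>2/\mu$, and the interval $I_r=[\phi(-r),\phi(r)]$ satisfies*

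$$z-\gamma\,l'(z)\in I_r\qquad\text{for all } z\in I_r \text{ and } 0\le\gamma\le\Gamma(r).$$

**Proof Outline.** The step of size $\Gamma(r)$ is a decreasing map that exchanges the endpoints of $I_r$. A shorter step lands between the starting point and its image under this map.

### 4.2 Convergence of the Factored Model

**Theorem 4.3.** *Suppose $l\in\mathcal C^4$ is product-stable at a local minimum $z_*$ with $\mu=l''(z_*)>0$. There are $\eta_0,\sigma,\tau>0$ such that, whenever*

$$0<\eta\le\eta_0,\qquad |z_0-z_*|\le\sigma,\qquad \eta\mu s_0\le2+\tau,$$

*the iterates (1) converge to a point $(x_\infty,y_\infty)$ with $x_\infty y_\infty=z_*$. Moreover, $V=l(xy)+3\mu(x^2-y^2)^2$ satisfies*

$$V_{t+1}\le V_t-\frac\eta4\,\|\nabla\mathcal L(x_t,y_t)\|^2\qquad\text{for all }t\ge0. \tag{7}$$

This contains Theorem 4.3 of Gan (2026a), which assumes in addition that $l\in\mathcal C^5$ and $\eta\mu s_0\ge2$. Appendix A proves the lemma and the theorem in full.

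### 4.3 Outline of the Proof

**Trapping the product.** By (4), $|d_t|$ does not grow. Hence $\gamma_t\le\eta s_0+O(\eta)$, which is below $\Gamma(r)$ when $\tau$ and $\eta$ are small. Lemma 4.2 then keeps $z_t$ in $I_r$.

**Restoring descent.** The usual descent estimate fails because of its second-order term, a multiple of $\eta^2g_t^2s_t^2$. In the same step, $d_t^2$ falls by at least $\eta^2g_t^2d_t^2$. Since $s_t^2-d_t^2=4z_t^2$ is bounded, adding a multiple of $d^2$ to the loss cancels the large part of that term. This gives (7), and summing (7) gives convergence.

## 5 Training Dynamics

### 5.1 The Bifurcation Diagram in Closed Form

If a gradient step of size $\gamma>0$ exchanges two distinct points near $z_*$, their slopes sum to zero. The points are therefore $\phi(\pm g)$ for some $g$, and $\gamma=\Gamma(g)$. So in the slope coordinate, the period-two bifurcation diagram is the graph of $\Gamma$. Away from the diagram, (5) and (6) give

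$$z_{t+1}-\phi(-g_t)=g_t\,\big(\Gamma(g_t)-\gamma_t\big). \tag{8}$$

### 5.2 Sharpness at Convergence

Like Song and Yun (2023) and Gan (2026a), we follow the deviation from the diagram, corrected by a term of order $\eta^2$. Identity (8) gives one recurrence for this deviation that is valid along the entire trajectory. It replaces the three phases of Gan's analysis.

**Theorem 5.1.** *Suppose $l\in\mathcal C^5$ is product-stable at a local minimum $z_*$ with $\mu>0$. There are $\sigma,\tau>0$ such that for each $\delta\in(0,\tau)$ and all sufficiently small $\eta$, GD started from*

$$0<|z_0-z_*|\le\sigma,\qquad 2+\delta\le\eta\mu s_0\le2+\tau$$

*converges to a minimum of sharpness*

$$\lambda=\frac2\eta-\frac{3\mu^4}{\alpha_l(z_*)}\,\eta+O(\eta^2),$$

*uniformly over these initializations.*

The proof is in Appendix B. Theorem 5.2 of Gan (2026a) has the same two leading terms, with remainder $O(\eta^{5/3})$. The condition $z_0\ne z_*$ is not stated there, but it is necessary, because otherwise the iterates never move.

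## 6 Discussion

### 6.1 Comparison with the Original Proof

The table lists what each part of the original convergence proof becomes. The center manifold theory used by Gan (2026b) is not needed either.

| Task | Gan (2026a) | This paper |
|---|---|---|
| Use $\alpha_l(z_*)>0$ | Cubic expansion of the two-step map, uniform in the step size, with three cases for the sign of $l^{(4)}$ | $\phi'''(0)>0$ |
| Control GD on $l$ | Existence, uniqueness and attraction of period-two orbits, with derivative bounds on both sides of the threshold | A decreasing map exchanges two endpoints |
| Pass to $l(xy)$ | Two-step induction with perturbation terms | $0\le\gamma_t\le\Gamma(r)$ |
| Deduce convergence | Separate cases $g_t\to0$ and $d_t\to0$ | Sum (7) |

### 6.2 Cross Entropy and Subquadratic Losses

Appendix A uses derivatives beyond the second only to show that $\Gamma(r)>2/\mu$. The conclusion of Theorem 4.3 therefore holds for every $l\in\mathcal C^2$ with $\mu>0$ that satisfies this inequality for arbitrarily small $r>0$. The inequality can often be checked directly.

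For binary cross entropy with soft label $q\in(0,1)$, we have $\phi(g)=\log\frac{q+g}{1-q-g}$, and so

$$\Gamma(r)=\frac2r\Big(\operatorname{artanh}\frac rq+\operatorname{artanh}\frac r{1-q}\Big)>\frac2{q(1-q)}=\frac2\mu.$$

For an even loss with $z_*=0$, we have $\Gamma(l'(z))=2z/l'(z)$. The inequality becomes $l'(z)<\mu z$ for small $z>0$, which follows from the subquadratic assumption of Ahn et al. (2023). For example, it holds for $l(z)=z^2/2-z^6/6$, although $\alpha_l(0)=0$.

## 7 Conclusion

EoS convergence for $l(xy)$ rests on two separate facts. Product-stability provides an interval that is invariant for step sizes slightly beyond the classical threshold. The factorization provides a decreasing imbalance that compensates for every increase in the loss. Our interval argument uses the order of the real line, and we do not know an equally simple substitute for models with several outputs.

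## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

The inverse $\phi$ is $\mathcal C^3$ near $0$. Differentiating $l'(\phi(g))=g$ gives

$$\phi'=\frac1{l''},\qquad \phi''=-\frac{l^{(3)}}{(l'')^3},\qquad \phi'''=\frac{\alpha_l}{(l'')^5},$$

with the right sides evaluated at $\phi(g)$. By Taylor's theorem,

$$\Gamma(r)=\frac2\mu+\kappa r^2+o(r^2),\qquad \kappa:=\frac{\alpha_l(z_*)}{3\mu^5}>0. \tag{9}$$

So for small $r>0$ we have $\Gamma(r)>2/\mu$, and also $l''\ge\mu/2$ on $I_r$. The map $T(z)=z-\Gamma(r)\,l'(z)$ then has $T'<0$ on $I_r$. By (6), $T(\phi(\pm r))=\phi(\mp r)$, and hence $T(I_r)=I_r$. For $z\in I_r$ and $0\le\gamma\le\Gamma(r)$, the point $z-\gamma l'(z)$ lies between $z$ and $T(z)$, so it lies in $I_r$. ∎

### A.2 Proof of Theorem 4.3

**Constants.** Fix $r$ as in Lemma 4.2, small enough that $0<l''\le2\mu$ on $I=I_r$ and that $0\notin I$ unless $z_*=0$. Then $z_*$ is the only zero of $z\,l'(z)$ in $I$. Let $M$ bound both $|z|$ and $|l'(z)|$ on $I$. Since $\Gamma(r)>2/\mu$, we can choose $\sigma,\tau,\eta_0>0$ with $[z_*-\sigma,z_*+\sigma]\subseteq I$ and

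$$\frac{2+\tau}\mu+3M\eta_0\le\Gamma(r),\qquad M\eta_0\le1,\qquad 24\mu M\eta_0\le1.$$

**Trapping the product.** We have $z_0\in I$. Suppose $z_0,\dots,z_t\in I$. Then $\eta|g_k|\le1$ for $k\le t$, so (4) gives $|d_t|\le|d_0|\le s_0$. By (5) and (2),

$$|\gamma_t-\eta s_t|\le\eta|z_t|\le\tfrac12\eta s_t. \tag{10}$$

Consequently,

$$0\le\gamma_t\le\eta\,(|d_t|+3|z_t|)\le\eta s_0+3M\eta\le\Gamma(r),$$

and Lemma 4.2 gives $z_{t+1}\in I$. By induction, $z_t\in I$ and (10) hold for all $t$.

**Restoring descent.** Taylor's theorem on $I$, together with (5) and (10), gives

$$l(z_{t+1})-l(z_t)\le-\gamma_tg_t^2+\mu\gamma_t^2g_t^2\le-\tfrac12\eta s_tg_t^2+3\mu\,\eta^2g_t^2s_t^2.$$

The factor in (4) lies in $[0,1]$, so

$$d_{t+1}^2-d_t^2\le-\eta^2g_t^2d_t^2.$$

Add $3\mu$ times the second inequality to the first. Since $s_t^2-d_t^2=4z_t^2\le2Ms_t$, we obtain

$$V_{t+1}-V_t\le-\big(\tfrac12-6\mu M\eta\big)\,\eta s_tg_t^2\le-\tfrac14\eta s_tg_t^2,$$

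which is (7).

**Taking the limit.** As $V_t\ge l(z_*)$, summing (7) shows that $s_tg_t^2\to0$. By (2), $z_t\,l'(z_t)^2\to0$. Every limit point of $z_t$ in the compact interval $I$ therefore equals $z_*$, so $z_t\to z_*$.

The sequence $d_t^2$ is nonincreasing, so $s_t=(d_t^2+4z_t^2)^{1/2}$ converges, and so do $(x_t\pm y_t)^2=s_t\pm2z_t$. The factors in (3) are nonnegative, so neither $x_t+y_t$ nor $x_t-y_t$ changes sign. Both therefore converge, and so does $(x_t,y_t)$. ∎

## Appendix B: Analysis of the Final Sharpness

Now let $l\in\mathcal C^5$. Then $\Gamma(g)=\int_{-1}^1\phi'(vg)\,dv$ is even and $\mathcal C^3$ near $0$, and (9) gives $\Gamma'(g)=2\kappa g+O(g^2)$. Define

$$w_t=\eta\sqrt{d_t^2+4z_*^2},\qquad B=\frac1{\kappa\mu^2},\qquad R_t=\Gamma(g_t)-w_t-B\eta^2.$$

Unless stated otherwise, constants depend only on $l$ and $z_*$.

### B.1 A One-Step Recurrence

**Lemma B.1.** *There are $\rho\in(0,1)$ and $C>0$ with the following property. If $\eta\le\rho$, $z_t,z_{t+1}\in I_\rho$ and $|R_t|\le\rho$, then*

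$$|g_{t+1}|\ge\tfrac12|g_t|,\qquad 0\le w_t-w_{t+1}\le\tfrac3\mu\,\eta^2g_t^2, \tag{11}$$

$$|R_{t+1}|\le(1-\kappa\mu g_t^2)\,|R_t|+C\eta\,g_t^2\,(g_t^2+\eta^2). \tag{12}$$

*Proof.* Put $\varepsilon=|g_t|+|R_t|+\eta^2\le3\rho$. The definition of $R_t$ gives $w_t=2/\mu+O(\varepsilon)$, which is at least $1/\mu$ for small $\rho$. By (2) and (4),

$$(\eta s_t)^2-w_t^2=4\eta^2(z_t^2-z_*^2)=O(\eta^2|g_t|),$$

$$w_t^2-w_{t+1}^2=\eta^2g_t^2\,(2-\eta^2g_t^2)\,(w_t^2-4\eta^2z_*^2).$$

The first line and (5) give $\gamma_t=w_t+O(\eta^2|g_t|)$, so

$$F_t:=\Gamma(g_t)-\gamma_t=R_t+B\eta^2+O(\eta^2\varepsilon). \tag{13}$$

The second line gives $w_{t+1}=w_t+O(\eta^2)$. Dividing that line by $w_t+w_{t+1}$ then yields

$$w_t-w_{t+1}=\eta^2g_t^2\,\big(2/\mu+O(\varepsilon)\big). \tag{14}$$

Next apply the mean value theorem to $l'$ between the two points on the left of (8). For some $\zeta_t=z_*+O(|g_t|)$,

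$$-g_{t+1}=g_t\,\big(1-l''(\zeta_t)F_t\big). \tag{15}$$

Since $F_t=O(\varepsilon)$, equations (14) and (15) prove (11) for small $\rho$.

Because $\Gamma$ is even, (15) and the mean value theorem give, for some $\xi=g_t(1+O(\varepsilon))$,

$$\Gamma(g_{t+1})-\Gamma(g_t)=-\Gamma'(\xi)\,l''(\zeta_t)\,g_tF_t=-2\kappa\mu g_t^2F_t\,(1+O(\varepsilon)).$$

Add (14) and substitute (13). The leading terms in $\eta^2g_t^2$ cancel because $2\kappa\mu B=2/\mu$, leaving

$$R_{t+1}=(1-2\kappa\mu g_t^2)\,R_t+O\big(g_t^2\,\varepsilon\,(|R_t|+\eta^2)\big).$$

Finally,

$$\varepsilon\,(|R_t|+\eta^2)=(\varepsilon+\eta^2)|R_t|+\eta^2|g_t|+\eta^4\le4\rho|R_t|+\eta g_t^2+2\eta^3.$$

For small $\rho$, we have $2\kappa\mu g_t^2\le1$, and the term $4\rho|R_t|$ contributes at most $\kappa\mu g_t^2|R_t|$ to the error. This proves (12). ∎

### B.2 Proof of Theorem 5.1

**The recurrence holds at every step.** Decrease $\rho$ so that $\kappa\mu\rho^2\le1$ and $\Gamma(g)-2/\mu\ge\kappa g^2/2$ for $|g|\le\rho$. Take the constants of Appendix A.2 with $r\le\rho$ and $\eta_0\le\rho$. Then $z_t\in I_\rho$ for all $t$, and the iterates converge.

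The triangle inequality gives $|w_0-\eta s_0|\le2\eta\sigma$. After decreasing $\sigma,\tau,\eta_0$, we may therefore assume that $|R_0|\le\rho$ and $C\eta_0(\rho^2+\eta_0^2)\le\kappa\mu\rho$. By (12) and induction, $|R_t|\le\rho$ for all $t$. So Lemma B.1 applies at every step.

**The limit is at most the threshold.** We have $g_t\to0$, and both $w_t$ and $\gamma_t$ tend to $w_\infty=\eta\lambda/\mu$. Since $g_0\ne0$, (11) shows that no $g_t$ vanishes. By (15), $-g_{t+1}/g_t\to\mu w_\infty-1$. This limit cannot exceed $1$, so $w_\infty\le2/\mu$.

**Solving the recurrence.** Put $u_t=w_t-w_\infty\ge0$. Then

$$\tfrac\kappa2\,g_t^2\le\Gamma(g_t)-\tfrac2\mu\le|R_t|+B\eta^2+u_t.$$

Use this to bound the factor $g_t^2+\eta^2$ in (12). With $c=\kappa\mu/2$, there is a constant $K$ such that, for small $\eta$,

$$|R_{t+1}|\le(1-cg_t^2)\,|R_t|+cg_t^2\,K(\eta u_t+\eta^3).$$

Let $K'=K\big(1+3/(c\mu)\big)$ and $W_t=|R_t|-K\eta u_t-K'\eta^3$. The last inequality, together with $u_t-u_{t+1}\le3\eta^2g_t^2/\mu$ from (11), gives

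$$W_{t+1}\le(1-cg_t^2)\,W_t.$$

Since $W_0\le\rho$ and $u_t\to0$, the limit $R_\infty$ of $R_t$ satisfies

$$|R_\infty|\le K'\eta^3+\rho\exp\Big(-c\sum_{t\ge0}g_t^2\Big).$$

For $\eta$ small in terms of $\delta$, we have $u_0\ge w_0-2/\mu\ge\delta/\mu-2\eta\sigma\ge\delta/(2\mu)$. Summing (11) then gives $\sum_tg_t^2\ge\delta/(6\eta^2)$. Hence

$$R_\infty=\frac2\mu-\frac{\eta\lambda}\mu-B\eta^2=O(\eta^3),$$

with a constant that may also depend on $\delta$. Multiplying by $\mu/\eta$ and using $\mu B=3\mu^4/\alpha_l(z_*)$ gives the stated formula. ∎
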